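\documentclass[10pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathcal C}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Sharp Local Error Bound, Smooth Feasibility Restoration and Linearization for Mathematical Programs with Vanishing Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we strengthen the local error bound of Khare and Nath for mathematical programs with vanishing constraints (MPVC). Under a constraint qualification weaker than their MPVC-generalized quasinormality, we prove that the bound is uniform over all small tolerances in the constraints. We determine the best constant of this uniform bound and show that the constraint qualification is necessary for it. We also prove that one of finitely many smooth maps always returns a feasible point at asymptotically minimal distance, which turns the error bound into an asymptotic equality. This last result holds whenever a local error bound holds, and hence under every known sufficient condition. Finally, MPVC-generalized quasinormality is characterized by a linearization theorem in bi-Lipschitz coordinates.
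\end{abstract}

\section{Introduction}

The subject of this paper is the \emph{mathematical program with vanishing constraints} (MPVC)
\begin{equation}\label{mpvc}
\begin{aligned}
\min\ f(x)\quad \text{s.t.}\quad g_i(x)&\le 0 &&\forall\, i=1,\dots,m,\\
h_j(x)&=0 &&\forall\, j=1,\dots,p,\\
H_i(x)\ge 0,\quad G_i(x)H_i(x)&\le 0 &&\forall\, i=1,\dots,q,
\end{aligned}
\end{equation}
with continuously differentiable data on $\R^n$ and feasible set $\C$. Achtziger and Kanzow \cite{AK} introduced this model for problems in structural optimization. The classical constraint qualifications often fail for it, so conditions adapted to its structure are needed.

One such condition is quasinormality, which comes from the enhanced Fritz John conditions of Hestenes \cite{Hes} and of Bertsekas and Ozdaglar \cite{BO}. It gives a local error bound for nonlinear programs \cite{MT}, for equilibrium constraints \cite{YZ} and for general geometric constraints \cite{GYZ}. Khare and Nath defined \emph{MPVC-generalized quasinormality} and proved in \cite[Theorem 5.2]{KN} that, if it holds at $x^*\in\C$, then for some $c>0$ and all $x$ near $x^*$,
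\begin{equation}\label{eb}
\dist_\C(x)\le c\Big(\|h(x)\|_1+\|g^+(x)\|_1+\sum_{i=1}^q \dist_\Delta(G_i(x),H_i(x))\Big).
\end{equation}
Here $\dist_\Delta$ is the $l_1$-distance to $\Delta=\{(a,b)\mid b\ge0,\ ab\le0\}$.

Subsequent work has supplied further sufficient conditions for \eqref{eb}. Bai, Ye and Zhang \cite{BYZ} and Benko, \v Cervinka and Hoheisel \cite{BCH} showed that directional quasinormality is enough. Xu and Ye \cite{XY} derived \eqref{eb} from error bounds on all branches of the feasible set, in particular from a piecewise relaxed constant positive linear dependence condition. Our main aim is to strengthen the conclusion, and we do so in three ways.

First, we give each constraint a small tolerance. We prove that the error bound holds with one constant for all tolerances \emph{if and only if} a new condition, MPVC-weak quasinormality, is satisfied, and we compute the best constant (Theorem \ref{main}). The condition is strictly weaker than that of \cite{KN}. It can hold when the criteria of \cite{BYZ,BCH,XY} mentioned above fail.

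Second, we identify a feasible point that realizes the bound. Every linearly independent set of active constraints defines a smooth map through a nonsingular square system of equations. We prove that one of these finitely many maps sends $x$ to a feasible point at distance $(1+o(1))\dist_\C(x)$ (Theorem \ref{restore}). The only hypothesis is \eqref{eb} itself, so this strengthens the conclusion of every result quoted above, as applied to \eqref{mpvc}. Under the hypothesis of \cite{KN}, the maps can be glued into $2^k$ almost nonexpansive maps, where $k$ is the number of biactive indices (Theorem \ref{glue}). This number is optimal.

Third, we describe the geometric content of the hypothesis of \cite{KN}. It amounts to quasinormality of finitely many inequality systems. Such a system is quasinormal exactly when, in bi-Lipschitz coordinates tangent to the identity, no constraint is violated by more than its linearization (Theorem \ref{linear}).

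The closest earlier results known to us are the following. Our constant has the form of the Hoffman constant of a linear system \cite{Hof,PVZ}. Error bounds that are uniform in a parameter go back to Robinson \cite{Rob}; see also \cite{GM}. An abstract coderivative criterion for Lipschitz behaviour relative to a parameter set, together with its modulus, is given in \cite{MLYY}. Error bound moduli of regular functions are studied in \cite{LMY}, but the MPVC residual is not regular. Pang and Ralph \cite{PR} proved piecewise smoothness of the projection onto a convex set under the constant rank condition, whereas we assume neither convexity nor a rank condition.

Section 2 collects notation and two preliminary lemmas. Section 3 contains the linearization theorem, and Section 4 introduces the new constraint qualification. The error bound results are proved in Section 5, and Section 6 closes with some remarks.

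\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B(x,\delta)$ for the closed ball, $t^+=\max\{t,0\}$ and $t^-=\max\{-t,0\}$. Distances in $\R^n$ are Euclidean. Throughout, $x^*\in\C$ is fixed and $I_g=\{i\mid g_i(x^*)=0\}$. The indices $1,\dots,q$ are divided into
\[
I_{+0},\quad I_{+-},\quad I_{00},\quad I_{0+},\quad I_{0-},
\]
where the first subscript is the sign of $H_i(x^*)$ and the second is the sign of $G_i(x^*)$.

\begin{Definition}[\cite{KN}]\label{gqn}
The point $x^*$ is \emph{MPVC-generalized quasinormal} if no $(\lambda,\mu,\eta^G,\eta^H)\ne0$ satisfies the following three conditions.
\begin{enumerate}
\item[(i)] $\sum_i\lambda_i\nabla g_i(x^*)+\sum_j\mu_j\nabla h_j(x^*)+\sum_i\eta_i^G\nabla G_i(x^*)-\sum_i\eta_i^H\nabla H_i(x^*)=0$.
\item[(ii)] $\lambda\ge0$ and $\lambda_i=0$ off $I_g$; $\eta^G\ge0$ and $\eta^G_i=0$ off $I_{+0}\cup I_{00}$; $\eta_i^H=0$ on $I_{+0}\cup I_{+-}$; $\eta_i^H\ge0$ on $I_{0-}$; and $\eta_i^G\eta_i^H=0$ on $I_{00}$.
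\item[(iii)] Along some sequence $x^k\to x^*$, each of the numbers $\lambda_ig_i(x^k)$, $\mu_jh_j(x^k)$, $\eta_i^GG_i(x^k)$, $-\eta_i^HH_i(x^k)$ is positive whenever its multiplier is nonzero.
\end{enumerate}
\end{Definition}

It is convenient to treat all constraint functions alike. Let $\mathcal E$ be the list of all $g_i$, $h_j$, $-h_j$ and $-H_i$, and let $\F$ consist of $\mathcal E$ together with all $G_i$ and $H_i$. Members are distinguished by their labels, even when they coincide as functions. We call $G_i$ and $H_i$ \emph{partners}. For a vector of \emph{tolerances} $\tau\in\R_+^\F$, put
\begin{equation}\label{res}
r(x,\tau)=\sum_{\phi\in\mathcal E}(\phi(x)-\tau_\phi)^+
+\sum_{i=1}^q\big(\min\{G_i(x)-\tau_{G_i},\,H_i(x)-\tau_{H_i}\}\big)^+
\end{equation}
and $\C(\tau)=\{x\mid r(x,\tau)=0\}$. Since $\dist_\Delta(a,b)=b^-+(\min\{a,b\})^+$, the residual in \eqref{eb} is $r(x,0)$. Moreover $\C=\C(0)\subset\C(\tau)$. We set
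\[
U_\delta=\{(x,\tau)\mid \|x-x^*\|\le\delta,\ \tau\ge0,\ \|\tau\|\le\delta\}.
\]
Let $\gamma$ be the least nonzero value of $|\phi(x^*)|$, $\phi\in\F$, with $\gamma=1$ if there is none. We fix $\delta_0>0$ such that
\begin{equation}\label{delta0}
|\phi(x)-\tau_\phi-\phi(x^*)|<\gamma/2\qquad\forall\,\phi\in\F,\ (x,\tau)\in U_{\delta_0}.
\end{equation}

Let $\F^*=\{\phi\in\F\mid\phi(x^*)=0\}$. For $S\subset\F^*$, let $F_S=(\phi)_{\phi\in S}$, let $A_S$ be the Jacobian of $F_S$ at $x^*$, and put
\[
D_S(\tau)=\{x\mid F_S(x)\le\tau_S\},\qquad \Lambda_S=\{\sigma\in\R_+^S\mid A_S^T\sigma=0\}.
\]
We call $S$ \emph{quasinormal} if there are no $\sigma\in\Lambda_S\setminus\{0\}$ and $x^k\to x^*$ such that $\phi(x^k)>0$ whenever $\sigma_\phi>0$. For $J\subset I_{00}$, the \emph{reduced family} $\F_J\subset\F^*$ consists of
\[
g_i\ (i\in I_g),\quad \pm h_j,\quad G_i\ (i\in I_{+0}\cup J),\quad -H_i\ (i\in I_{0-}),\quad \pm H_i\ \big(i\in I_{0+}\cup(I_{00}\setminus J)\big).
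\]
It differs from the usual branch of the MPVC by omitting $H_i\ge0$ for $i\in J$.

\begin{Lemma}\label{reduce}
{\rm (i)} For $(x,\tau)\in U_{\delta_0}$, we have $x\in\C(\tau)$ if and only if, for some $J\subset I_{00}$,
\begin{equation}\label{branch}
x\in D_{\F_J}(\tau)\quad\text{and}\quad H_i(x)+\tau_{-H_i}\ge0\quad\forall\, i\in J.
\end{equation}
{\rm (ii)} The point $x^*$ is MPVC-generalized quasinormal if and only if every $\F_J$ is quasinormal.
\end{Lemma}

\begin{proof}
(i) By \eqref{delta0}, $\phi(x)-\tau_\phi$ has the sign of $\phi(x^*)$ when $\phi\notin\F^*$. So the constraints not indexed by $I_{00}$ reduce to those listed in $\F_J$. For $i\in I_{00}$ we need $-H_i\le\tau_{-H_i}$, together with $G_i\le\tau_{G_i}$ or $H_i\le\tau_{H_i}$. These two options correspond to $i\in J$ and $i\notin J$.

(ii) Given a multiplier as in Definition \ref{gqn}, let $J=\{i\in I_{00}\mid\eta_i^G>0\}$ and give
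\begin{equation}\label{weights}
g_i,\ h_j,\ -h_j,\ G_i,\ -H_i,\ H_i\quad\text{the weights}\quad \lambda_i,\ \mu_j^+,\ \mu_j^-,\ \eta_i^G,\ (\eta_i^H)^+,\ (\eta_i^H)^-.
\end{equation}
These weights show that $\F_J$ is not quasinormal. Conversely, let $\sigma$ and $x^k$ violate quasinormality of some $\F_J$. A function and its negative cannot both be positive at $x^k$, so at most one of them has positive weight. Hence $\sigma$ arises through \eqref{weights} from a nonzero multiplier satisfying (i)--(iii) of Definition \ref{gqn}.
\end{proof}

Call $B\subset\F^*$ \emph{independent} if the rows of $A_B$ are linearly independent. Let $W_B$ be their span and $A_B^\dagger=A_B^T(A_BA_B^T)^{-1}$. We write $\pi_W$ for the orthogonal projection onto a subspace $W$. The map $z\mapsto(F_B(z),\pi_{W_B^\perp}z)$ has an invertible derivative at $x^*$, so the inverse function theorem justifies the next definition.

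\begin{Definition}
For independent $B$ and $(x,\tau)$ near $(x^*,0)$, the \emph{restoration map} $R_B(x,\tau)$ is the unique $z$ near $x^*$ with
\[
F_B(z)=\tau_B,\qquad z-x\in W_B .
\]
In particular, $R_\emptyset(x,\tau)=x$.
\end{Definition}

Each $R_B$ is as smooth as the data. For $z=R_B(x,\tau)$ we have $F_B(x)-\tau_B=A_B(x-z)+o(\|x-z\|)$ and $A_B^\dagger A_B(x-z)=x-z$. Hence, as $(x,\tau)\to(x^*,0)$,
\begin{equation}\label{length}
\|x-R_B(x,\tau)\|=(1+o(1))\,\|A_B^\dagger(F_B(x)-\tau_B)\|.
\end{equation}

We also need a known fact about polyhedra (see \cite{Yen}). For a matrix $A$, let $K$ be the convex cone of all $b$ for which $Aw\le b$ is solvable. By Farkas' lemma,
\begin{equation}\label{farkas}
b\in K\iff \sigma^Tb\ge0\ \text{ for all }\sigma\ge0\text{ with }A^T\sigma=0.
\end{equation}
For $b\in K$, let $\Pi(x,b)$ be the projection of $x$ onto $\{w\mid Aw\le b\}$.

\begin{Lemma}\label{poly}
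There is $\ell>0$ such that $\|\Pi(x,b)-\Pi(x',b')\|\le\|x-x'\|+\ell\|b-b'\|$ for all $x,x'\in\R^n$ and $b,b'\in K$.
\end{Lemma}

\begin{proof}
The map $\Pi$ is nonexpansive in $x$, and $\Pi(x,b)=x+\Pi(0,b-Ax)$. So it suffices to treat $\Pi(0,\cdot)$. For a set $B$ of independent rows, let $K_B$ be the set of all $b$ such that $w=A_B^\dagger b_B$ satisfies $Aw\le b$ and $-w\in A_B^T\R_+^B$. Each $K_B$ is a closed convex cone, and $\Pi(0,b)=A_B^\dagger b_B$ on it. These cones cover $K$, by the KKT conditions and Carath\'eodory's theorem. Cutting a segment of $K$ into finitely many pieces, we see that any $\ell\ge\max_B\|A_B^\dagger\|$ works.
\end{proof}

\begin{Definition}
A map is \emph{flat} at a point if it vanishes there and, for every $\eps>0$, is $\eps$-Lipschitz on some ball around that point. A \emph{chart} at $x^*$ is a bi-Lipschitz homeomorphism $\Phi$ from a neighbourhood of $0$ onto a neighbourhood of $x^*$ such that $u\mapsto\Phi(u)-x^*-u$ is flat at $0$.
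\end{Definition}

\section{Quasinormality and Linearization}

By Lemma \ref{reduce}, it is enough to understand a single family $S\subset\F^*$. We shall see that quasinormality, although only a sign condition, is equivalent to the inequality below. In the proofs of this section we take $x^*=0$, and $K$, $\Pi$, $\ell$ refer to $A=A_S$.

\begin{Definition}
The family $S$ is \emph{asymptotically pseudonormal} if for every $\eps>0$ there is a ball around $x^*$ on which
\begin{equation}\label{apn}
\sum_{\phi\in S}\sigma_\phi\phi(x)\le\eps\sum_{\phi\in S}\sigma_\phi\phi(x)^-\qquad\forall\,\sigma\in\Lambda_S.
\end{equation}
\end{Definition}

The case $\eps=0$ is the pseudonormality of \cite{BO}. Our first lemma uses \eqref{apn} to rewrite the constraints as a consistent linear system whose right-hand side varies slowly.

\begin{Lemma}\label{moving}
Let $S$ be asymptotically pseudonormal. There is a map $e$ with values in $K$, flat at $x^*$, such that near $x^*$ the components $\tilde\phi$ of $A_S(x-x^*)-e(x)$ satisfy
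\begin{equation}\label{tilde}
\tilde\phi(x)=\phi(x)\ \text{ if }\phi(x)\ge0,\qquad \tilde\phi(x)<0\ \text{ if }\phi(x)<0.
\end{equation}
\end{Lemma}

\begin{proof}
Let $\omega_0(t)$ be the least $\eps\ge0$ for which \eqref{apn} holds on $\mathbb B(0,t)$. It is nondecreasing, tends to $0$ with $t$, and is at most $1$ on some interval $(0,t_0]$. Put
\[
\omega(t)=\inf_{0<s\le t_0}\{\omega_0(s)+t/s\}.
\]
Then $\omega$ is concave and nondecreasing, and $\omega(t)\to\omega(0)=0$ as $t\downarrow0$. Considering $s\ge t$ and $s<t$ separately, we get $\omega\ge\omega_0$ on $(0,t_0]$. Define
\[
\tilde\phi(x)=\phi(x)-\omega(\|x\|)\phi(x)^-,\qquad e(x)=A_Sx-(\tilde\phi(x))_{\phi\in S}.
\]
Clearly \eqref{tilde} holds. For $\sigma\in\Lambda_S$, inequality \eqref{apn} gives $\sigma^Te(x)=-\sum\sigma_\phi\tilde\phi(x)\ge0$. So $e(x)\in K$ by \eqref{farkas}.

The map $A_Sx-F_S(x)$ is flat because $F_S$ is $C^1$. Let $L$ be a Lipschitz constant of $\phi$ near $0$, and let $s=\|y\|\le t=\|x\|$. Concavity gives $s(\omega(t)-\omega(s))\le\omega(s)(t-s)$. Therefore
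\[
|\omega(t)\phi(x)^--\omega(s)\phi(y)^-|\le L\omega(t)\|x-y\|+Ls(\omega(t)-\omega(s))\le2L\omega(t)\|x-y\|.
\]
Hence $e$ is flat.
\end{proof}

We now project onto the moving polyhedron and look for a fixed point, as is customary for quasi-variational inequalities.

\begin{Lemma}\label{retract}
Let $S$ be asymptotically pseudonormal and $\eps>0$. There are $\delta>0$ and $P:U_\delta\to\R^n$ such that
\begin{enumerate}
\item[\rm(i)] $P(x,\tau)\in D_S(\tau)$ and $\|P(x,\tau)-x\|\le(1+\eps)\dist_{D_S(\tau)}(x)$;
\item[\rm(ii)] $\|P(x,\tau)-P(x',\tau')\|\le(1+\eps)(\|x-x'\|+\ell\|\tau-\tau'\|)$;
\item[\rm(iii)] at each point, $P$ agrees with some $R_B$, $B\subset S$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Choose $\theta\in(0,\frac12]$ with $\frac{1+\theta}{1-\theta}\le1+\eps$. Take $\delta$ so small that Lemma \ref{moving} applies on $\mathbb B(0,2\delta)$ and $e$ is $(\theta/\ell)$-Lipschitz there. For $y$ in this ball and $\tau\ge0$, \eqref{tilde} gives
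\begin{equation}\label{fix}
y\in D_S(\tau)\iff A_Sy\le e(y)+\tau_S.
\end{equation}
Fix $(x,\tau)\in U_\delta$ and put $T(y)=\Pi(x,e(y)+\tau_S)$, noting that $e(y)+\tau_S\in K$. By Lemma \ref{poly}, $T$ is $\theta$-Lipschitz. Since $\Pi(0,\tau_S)=0$, we also have $\|T(y)\|\le\|x\|+\theta\|y\|\le2\delta$. Thus $T$ has a unique fixed point $z=P(x,\tau)$ in $\mathbb B(0,2\delta)$, and $z\in D_S(\tau)$ by \eqref{fix}.

Let $y$ be a nearest point of $D_S(\tau)$ to $x$. Since $0\in D_S(\tau)$, we have $\|y\|\le2\delta$, and \eqref{fix} yields $\|T(y)-x\|\le\|y-x\|$. Hence
\[
\|z-x\|\le\|T(z)-T(y)\|+\|y-x\|\le\theta\|z-x\|+(1+\theta)\|y-x\|,
\]
which proves (i). For $z'=P(x',\tau')$, Lemma \ref{poly} gives
\[
\|z-z'\|\le\|x-x'\|+\theta\|z-z'\|+\ell\|\tau-\tau'\|,
\]
which proves (ii).

Finally, $z$ is the projection of $x$ onto a polyhedron. So $x-z\in W_B$ for an independent set $B$ of rows active at $z$. For $\phi\in B$ this means $\tilde\phi(z)=\tau_\phi\ge0$, and then $\phi(z)=\tau_\phi$ by \eqref{tilde}. For small $\delta$, it follows that $z=R_B(x,\tau)$.
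\end{proof}

A \emph{circuit} of $S$ is a minimal support $Z$ of a nonzero element $\sigma^Z$ of $\Lambda_S$. Every linear relation among the rows of $A_Z$ is a multiple of $\sigma^Z$, since otherwise we could combine the two to reduce the support. Hence removing any member of $Z$ leaves an independent set, and $|Z|\le n+1$. By induction on the support, the finitely many $\sigma^Z$ generate the cone $\Lambda_S$. Minimal dependent families were used in a similar way in \cite{AMS} to derive quasinormality from the constant positive linear dependence condition.

\begin{Theorem}\label{linear}
\textbf{Linearization theorem:} For $S\subset\F^*$, the following are equivalent.
\begin{enumerate}
\item[\rm(a)] $S$ is quasinormal.
\item[\rm(b)] Every circuit $Z$ of $S$ has a member $\phi_0$ that is nonpositive at all points near $x^*$ where the other members of $Z$ vanish.
\item[\rm(c)] $S$ is asymptotically pseudonormal.
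\item[\rm(d)] There is a chart $\Phi$ at $x^*$ such that
\[
\phi(\Phi(u))^+\le(\nabla\phi(x^*)^Tu)^+\qquad\text{for all }\phi\in S\text{ and all $u$ near }0.
\]
\item[\rm(e)] For every $Z\subset S$ with $|Z|\le n+1$, there is $c>0$ such that $\dist_{D_Z(0)}(x)\le c\|F_Z(x)^+\|$ near $x^*$.
\end{enumerate}
In particular, $x^*$ is MPVC-generalized quasinormal if and only if these conditions hold for every reduced family $\F_J$.
\end{Theorem}

\begin{proof}
(a)$\Rightarrow$(b). Take any $\phi_0\in Z$ and put $B=Z\setminus\{\phi_0\}$. Suppose that $x^k\to0$ with $F_B(x^k)=0$ and $\phi_0(x^k)>0$. Since $B$ is independent, there is $v$ with $\nabla\phi(0)^Tv=1$ for all $\phi\in B$. For large $k$ and sufficiently small $t_k\in(0,1/k)$, all members of $Z$ are positive at $x^k+t_kv$. This contradicts (a).

(b)$\Rightarrow$(c). Inequality \eqref{apn} is linear in $\sigma$, so it suffices to take $\sigma=\sigma^Z$. The function $\psi=\sum\sigma_\phi\phi$ is flat at $0$. Put $B=Z\setminus\{\phi_0\}$ and $y=R_B(x,0)$. By (b), $\psi(y)\le0$ for $x$ near $0$. By \eqref{length}, $\|x-y\|=O(\sum\sigma_\phi|\phi(x)|)$. Hence, for any $\theta\in(0,1)$ and all $x$ close enough to $0$,
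\[
\psi(x)\le\psi(x)-\psi(y)\le\theta\sum\sigma_\phi|\phi(x)|=\theta\psi(x)+2\theta\sum\sigma_\phi\phi(x)^-.
\]
This is \eqref{apn} with $\eps=2\theta/(1-\theta)$.

(c)$\Rightarrow$(d). With $e$ from Lemma \ref{moving}, put
\[
w(x)=\Pi(0,e(x)),\qquad \Psi(x)=x-w(x).
\]
By Lemma \ref{poly}, $w$ is flat. By the contraction principle, $\Psi$ is a bi-Lipschitz homeomorphism between neighbourhoods of $0$. Its inverse satisfies $\Phi(u)-u=w(\Phi(u))$, so it is a chart. Since $A_Sw(x)\le e(x)$, we have $A_S\Psi(x)\ge A_Sx-e(x)$. For $x=\Phi(u)$ this reads $\tilde\phi(\Phi(u))\le\nabla\phi(0)^Tu$. Now (d) follows from $\tilde\phi^+=\phi^+$.

(d)$\Rightarrow$(a). Let $\sigma\in\Lambda_S\setminus\{0\}$. If all functions in its support were positive at a point $\Phi(u)$ near $0$, then (d) would give $\sigma^TA_Su>0$. This contradicts $A_S^T\sigma=0$.

(c)$\Rightarrow$(e). Every $Z\subset S$ is asymptotically pseudonormal, so Lemma \ref{retract} applies to $Z$ with $\eps=1$. Given $x$ near $0$, let $\tau_Z=F_Z(x)^+$ and let the other tolerances be zero. Then $P(x,\tau)=x$, and
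\[
\dist_{D_Z(0)}(x)\le\|P(x,0)-P(x,\tau)\|\le2\ell\|F_Z(x)^+\|.
\]

(e)$\Rightarrow$(a). If (a) fails, all members of some circuit $Z$ are positive along a sequence $x^k\to0$. Let $\psi=\sum\sigma^Z_\phi\phi$, and let $z^k$ be a nearest point of $D_Z(0)$ to $x^k$. Then $z^k\to0$ and $\psi(z^k)\le0$. By flatness of $\psi$ and (e),
\[
0<\psi(x^k)\le\psi(x^k)-\psi(z^k)=o(\|x^k-z^k\|)=o(\psi(x^k)),
\]
a contradiction. The final assertion follows from Lemma \ref{reduce}(ii).
\end{proof}

\begin{Remark}
The chart cannot always be taken $C^1$, because of Whitney's cross-ratio obstruction \cite{Whi}. In $\R^3$ take $x^*=0$, $S=\{\pm h_j\}$ and
\[
h=\big(x_1,\ x_2,\ x_1-x_2,\ x_1+(1+x_3)x_2\big).
\]
Near $0$, any two components vanish together only on the $x_3$-axis, so (b) holds. A chart as in (d) maps each plane $\nabla h_j(0)^\perp$ into $\{h_j=0\}$. It therefore maps $(0,0,s)$, for small $s\ne0$, to some $(0,0,t)$ with $t\ne0$. If it were $C^1$, its derivative there would induce an invertible linear map of the $(x_1,x_2)$-plane preserving three lines, hence a multiple of the identity. Such a map cannot send the line $x_1+x_2=0$ to the line $x_1+(1+t)x_2=0$.
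\end{Remark}

The MPVC-linearized cone at $x^*$ is the union over $J\subset I_{00}$ of
\[
L_J=\{u\mid A_{\F_J}u\le0,\ \nabla H_i(x^*)^Tu\ge0\ \ \forall\, i\in J\}.
\]
Under MPVC-generalized quasinormality it equals the tangent cone of $\C$, see \cite{NK}. In fact, each of its pieces embeds in $\C$.

\begin{Corollary}
If $x^*$ is MPVC-generalized quasinormal, then for every $J\subset I_{00}$ there is a chart $\Phi$ with $\Phi(u)\in\C$ for all small $u\in L_J$.
\end{Corollary}

\begin{proof}
Let $J'$ be the set of $i\in J$ for which $\nabla H_i(0)^Tu>0$ for some $u\in L_J$. Then $L_J\subset L_{J'}$. Adding such vectors, we obtain $\bar u\in L_{J'}$ with $\nabla H_i(0)^T\bar u>0$ for all $i\in J'$. Put $S=\F_{J'}\cup\{-H_i\mid i\in J'\}$. For $\sigma\in\Lambda_S$, the identity $\sigma^TA_S\bar u=0$ forces $\sigma_{-H_i}=0$ for $i\in J'$. So $S$ is quasinormal, because $\F_{J'}$ is. Now apply Theorem \ref{linear}(d) and Lemma \ref{reduce}(i).
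\end{proof}

\section{A Weaker Constraint Qualification}

Definition \ref{gqn} counts $G_i(x^k)>0$ as a violation even when $H_i(x^k)\le0$, and $H_i(x^k)>0$ even when $G_i(x^k)\le0$. We discard such sequences.

\begin{Definition}\label{wqn}
The point $x^*$ is \emph{MPVC-weakly quasinormal} if no nonzero multiplier satisfies (i)--(iii) of Definition \ref{gqn} with a sequence for which, in addition,
\[
\eta_i^G>0\ \text{ or }\ \eta_i^H<0\quad\Longrightarrow\quad G_i(x^k)>0\ \text{ and }\ H_i(x^k)>0.
\]
\end{Definition}

This condition has a quantitative form. A nonempty $S\subset\F^*$ is \emph{violated at} $y$ if it contains no two partners, and all its members and their partners are positive at $y$. We call $S$ a \emph{pattern} if it is violated at points arbitrarily close to $x^*$. Define
\begin{equation}\label{kappa}
\kappa(x^*)=\sup\big\{\|\sigma\|_\infty\ \big|\ S\text{ a pattern},\ \sigma\in\R_+^S,\ \|A_S^T\sigma\|\le1\big\},
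\end{equation}
with $\sup\emptyset=0$. Let $\kappa_0(x^*)$ be the same supremum with $S$ ranging over the nonempty independent subsets of the reduced families. The number $\kappa_0(x^*)$ is finite and depends only on the values and gradients of the constraints at $x^*$.

\begin{Theorem}\label{cq}
MPVC-generalized quasinormality implies MPVC-weak quasinormality. The latter holds at $x^*$ if and only if $\kappa(x^*)<\infty$, and in that case $\kappa(x^*)\le\kappa_0(x^*)$.
\end{Theorem}

\begin{proof}
The first assertion is immediate from the definitions.

Let $S$ be a pattern. If $G_i\in S$, then $i\in I_{+0}\cup I_{00}$ and $\pm H_i\notin S$. If $H_i\in S$, then $i\in I_{0+}\cup I_{00}$. Hence $S\subset\F_J$ for $J=\{i\in I_{00}\mid G_i\in S\}$. It follows that \eqref{weights} matches the multipliers excluded in Definition \ref{wqn} with the nonzero elements of $\Lambda_S$, where $S$ is a pattern. By compactness, $\{\sigma\ge0\mid\|A_S^T\sigma\|\le1\}$ is bounded exactly when $\Lambda_S=\{0\}$. This proves the equivalence.

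If $\Lambda_S=\{0\}$ and $\sigma\ge0$, then $\{\sigma'\ge0\mid A_S^T\sigma'=A_S^T\sigma\}$ is a polytope. The norm $\|\cdot\|_\infty$ attains its maximum over it at a vertex, and vertices have independent support. So $\kappa(x^*)\le\kappa_0(x^*)$.
\end{proof}

\begin{Remark}
The implication is strict. In $\R^2$ take $x^*=0$ and
\[
g=x_2^2-2x_1,\qquad G=x_1,\qquad H=x_1-x_2^2 .
\]
The patterns are $\{G\}$, $\{H\}$ and the nonempty subsets of $\{g,-H\}$, so $\kappa(0)=1$. The multiplier $(\lambda,\eta^G,\eta^H)=(1,2,0)$ and the points $x^k=(t_k^2/4,t_k)$, $t_k\downarrow0$, violate Definition \ref{gqn}.

They also violate quasinormality in the direction $(0,1)$ in the sense of \cite{BYZ,BCH}, since $(1,2,0)$ is a regular normal to $\R_-\times\Delta$ at $(0,0,t_k^2)$. Finally, the branch $g\le0$, $G\le0$, $H\ge0$ has solution set $\{0\}$ and residual $2t^2$ at $(0,t)$. It has no error bound, so the branchwise criterion of \cite{XY} does not apply.
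\end{Remark}

\section{Local Error Bound}

We first show that every error bound is realized by the restoration maps. For a Euclidean nearest point $z$, the vector $z-x$ need not belong to any $W_B$. We therefore measure distance in a nearly Euclidean norm that has a kink along each $W_B$. The idea is analogous to the way the $l_1$-norm produces exact zeros.

\begin{Lemma}\label{norm}
Let $\mathcal W$ be a finite family of subspaces of $\R^n$ and $\eps>0$. There are a norm $\nu$ and $\alpha>0$ with the following properties.
\begin{enumerate}
\item[\rm(i)] $\nu(w)\le\|w\|\le(1+\eps)\nu(w)$ for all $w$.
\item[\rm(ii)] For all $W\in\mathcal W$ and $w\notin W$, there is $v\perp W$ with $\|v\|=1$ whose directional derivative satisfies $\nu'(w;v)\le-\alpha$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Enlarge $\mathcal W$ so that it contains $\R^n$ and is closed under intersections. There is $M\ge1$ such that
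\[
\dist_{V\cap W}(\xi)^2\le M\big(\dist_V(\xi)^2+\dist_W(\xi)^2\big)\qquad\forall\, V,W\in\mathcal W,\ \xi\in\R^n,
\]
since both sides are positive semidefinite quadratic forms with the same kernel. For $\rho>0$, define $\beta_n=0$ and $\beta_{k-1}=2M(\beta_k+\rho)$ for $k=n,\dots,1$. Fix $\rho$ so small that $1-\beta_0\ge(1+\eps)^{-2}$. Put
\[
\nu^*(\xi)=\max_{V\in\mathcal W}\frac{\|\pi_V\xi\|}{\sqrt{1-\beta_{\dim V}}}.
\]
Then $\|\xi\|\le\nu^*(\xi)\le(1+\eps)\|\xi\|$. So the norm $\nu$ dual to $\nu^*$ satisfies (i).

\emph{Step I. If $\|\xi\|=1$, $W\in\mathcal W$ and $\dist_W(\xi)^2\le\rho$, then every $V$ attaining the maximum is contained in $W$.}

Let $k=\dim V$. From
\[
1\le\nu^*(\xi)^2=\frac{1-\dist_V(\xi)^2}{1-\beta_k}\le\frac1{1-\beta_k}
\]
we get $\dist_V(\xi)^2\le\beta_k$. Suppose that $V\not\subset W$. Then $\dim(V\cap W)\le k-1$ and $\dist_{V\cap W}(\xi)^2\le M(\beta_k+\rho)=\beta_{k-1}/2$. Using the term of $V\cap W$ and the inequality $\beta_k<\beta_{k-1}/2$, we obtain
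\[
\nu^*(\xi)^2\ge\frac{1-\beta_{k-1}/2}{1-\beta_{k-1}}>\frac1{1-\beta_{k-1}/2}>\frac1{1-\beta_k},
\]
a contradiction.

\emph{Step II.} Let $w\notin W$ and $\xi\in\partial\nu(w)$. Then $\nu^*(\xi)=1$ and $w/\nu(w)\in\partial\nu^*(\xi)$. The set $\partial\nu^*(\xi)$ is the convex hull of the gradients of the maximizing terms, and each gradient lies in the corresponding $V$. If $\dist_W(\xi)^2\le\rho\|\xi\|^2$, Step I would give $w\in W$. Therefore
\[
\|\pi_{W^\perp}\xi\|>\sqrt\rho\,\|\xi\|\ge\alpha:=\sqrt\rho/(1+\eps)\qquad\forall\,\xi\in\partial\nu(w).
\]
Let $\zeta$ be the point of least Euclidean norm in the compact convex set $\pi_{W^\perp}\partial\nu(w)$, and put $v=-\zeta/\|\zeta\|$. Then
\[
\nu'(w;v)=\max_{\xi\in\partial\nu(w)}\xi^Tv=-\|\zeta\|\le-\alpha. \qedhere
\]
\end{proof}

Let $\mathcal B(x,\tau)$ be the set of independent $B\subset\F^*$ for which $R_B(x,\tau)\in\C(\tau)$.

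\begin{Theorem}\label{restore}
\textbf{Smooth feasibility restoration:} Let $\mathcal T\subset\R_+^\F$. Suppose that, for some $c,\delta_1>0$,
\[
\dist_{\C(\tau)}(x)\le c\,r(x,\tau)\qquad\text{whenever }(x,\tau)\in U_{\delta_1}\text{ and }\tau\in\mathcal T.
\]
Then $\mathcal B(x,\tau)\ne\emptyset$ for all $(x,\tau)$ near $(x^*,0)$ with $\tau\in\mathcal T$. Moreover, as such pairs tend to $(x^*,0)$,
\begin{equation}\label{exact}
\begin{aligned}
\dist_{\C(\tau)}(x)&=(1+o(1))\min_{B\in\mathcal B(x,\tau)}\|x-R_B(x,\tau)\|\\
&=(1+o(1))\min_{B\in\mathcal B(x,\tau)}\|A_B^\dagger(F_B(x)-\tau_B)\|.
\end{aligned}
\end{equation}
In particular, \eqref{eb} alone implies these conclusions for $\tau=0$.
\end{Theorem}

\begin{proof}
Fix $\eps\in(0,1]$, and take $\nu$ and $\alpha$ from Lemma \ref{norm} for the family of all $W_B$. Choose $\delta>0$ with $4\delta\le\min\{\delta_0,\delta_1\}$ so small that every $R_B$ is defined on $U_\delta$, the uniqueness in its definition holds on $\mathbb B(x^*,4\delta)$, and
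\[
\sum_{\phi\in\F}\|\nabla\phi(y)-\nabla\phi(x^*)\|\le\frac{\alpha}{2c}\qquad\forall\, y\in\mathbb B(x^*,4\delta).
\]
Let $(x,\tau)\in U_\delta$ with $\tau\in\mathcal T$. Let $z$ minimize $\nu(\cdot-x)$ over the closed set $\C(\tau)$, which contains $x^*$. Then
\begin{equation}\label{near}
\|z-x\|\le(1+\eps)\dist_{\C(\tau)}(x)\le2\delta .
\end{equation}
Put $S=\{\phi\in\F\mid\phi(z)=\tau_\phi\}$. By \eqref{delta0}, $S\subset\F^*$. Let $B$ be a maximal independent subset of $S$. We claim that $z-x\in W_B$.

Suppose not. Take $v$ from Lemma \ref{norm}(ii) for $w=z-x$ and $W=W_B$, so that $A_Sv=0$. Each term of $r(\cdot,\tau)$ is bounded above by $(\phi-\tau_\phi)^+$ for some $\phi$ with $\phi(z)\le\tau_\phi$, and different terms use different $\phi$. Functions with $\phi(z)<\tau_\phi$ contribute nothing near $z$. Hence, for small $t>0$,
\[
r(z+tv,\tau)\le\sum_{\phi\in S}|\phi(z+tv)-\phi(z)|\le\frac{\alpha t}{2c}.
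\]
The error bound provides $z_t\in\C(\tau)$ with $\|z_t-z-tv\|\le\alpha t/2$. Thus
\[
\nu(z_t-x)\le\nu(z-x+tv)+\frac{\alpha t}2\le\nu(z-x)-\frac{\alpha t}{2}+o(t),
\]
which contradicts the choice of $z$.

So $z-x\in W_B$ and $F_B(z)=\tau_B$. This means that $z=R_B(x,\tau)$ and $B\in\mathcal B(x,\tau)$. By \eqref{near}, the first minimum in \eqref{exact} lies between $\dist_{\C(\tau)}(x)$ and $(1+\eps)\dist_{\C(\tau)}(x)$. Since $\eps$ was arbitrary, the first equality follows. The second follows from \eqref{length}.
\end{proof}

We can now prove the main result. By Theorem \ref{cq}, its case $\tau=0$ contains \cite[Theorem 5.2]{KN}. The first step of the proof is a version of the standard variational argument for error bounds, see \cite{Iof}.

\begin{Theorem}\label{main}
\textbf{Sharp local error bound:} For $x^*\in\C$, the following are equivalent.
\begin{enumerate}
\item[\rm(a)] $x^*$ is MPVC-weakly quasinormal.
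\item[\rm(b)] There are $c,\delta>0$ such that
\begin{equation}\label{ueb}
\dist_{\C(\tau)}(x)\le c\,r(x,\tau)\qquad\forall\,(x,\tau)\in U_\delta .
\end{equation}
\end{enumerate}
The infimum of the constants $c$ for which \eqref{ueb} holds with some $\delta>0$ is exactly $\kappa(x^*)$. Under {\rm(a)}, the conclusions of Theorem \ref{restore} hold with $\mathcal T=\R_+^\F$.
\end{Theorem}

\begin{proof}
By Theorems \ref{cq} and \ref{restore}, it suffices to prove the assertion about the infimum.

\emph{Step I. Inequality \eqref{ueb} holds for every $c>\kappa(x^*)$.}

Fix $c_1$ with $\kappa(x^*)<c_1<c$. Let $N$ be the number of terms in \eqref{res}, and choose $s>1$ with $c_1N^{1-1/s}<c$. Choose $\delta\le\delta_0/2$ such that, for all $y\in\mathbb B(x^*,2\delta)$, every set violated at $y$ is a pattern and
\begin{equation}\label{slope}
\|\sigma\|_\infty\le c_1\Big\|\sum_{\phi\in S}\sigma_\phi\nabla\phi(y)\Big\|\qquad\text{for all patterns $S$ and }\sigma\in\R_+^S.
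\end{equation}
The first requirement can be met because $\F$ is finite. The second follows from \eqref{kappa}, continuity of the gradients and compactness of $\{\sigma\ge0\mid\|\sigma\|_\infty=1\}$.

Suppose that \eqref{ueb} fails at $(x,\tau)\in U_\delta$. Let $r_s(y)$ be the $l_s$-norm of the $N$ terms of $r(y,\tau)$, and let $y$ minimize the coercive function $r_s+\|\cdot-x\|/c$. Then
\[
\|y-x\|\le c\,r_s(x)\le c\,r(x,\tau)<\dist_{\C(\tau)}(x)\le\delta .
\]
So $y\in\mathbb B(x^*,2\delta)$ and $r_s(y)>0$.

In each minimum in \eqref{res}, keep only one function that attains it at $y$. Let $\hat r$ be the $l_s$-norm of the resulting $N$ terms. Then $\hat r\ge r_s$ with equality at $y$, so $y$ also minimizes $\hat r+\|\cdot-x\|/c$. Let $S$ consist of the members of $\mathcal E$ and the retained functions that satisfy $\phi(y)>\tau_\phi$.

We check that $S\subset\F^*$. By \eqref{delta0}, no member of $S$ is negative at $x^*$. If a member were positive at $x^*$, it would be some $G_i$ or $H_i$ whose partner is nonpositive there. By \eqref{delta0}, it could not attain the minimum at $y$. Thus $S\subset\F^*$. Since $\tau\ge0$, the set $S$ is violated at $y$, and so it is a pattern.

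As $s>1$, the function $\hat r$ is differentiable at $y$, with
\[
\nabla\hat r(y)=\sum_{\phi\in S}\sigma_\phi\nabla\phi(y),\qquad
\sigma_\phi=\Big(\frac{\phi(y)-\tau_\phi}{\hat r(y)}\Big)^{s-1}.
\]
The largest of the $N$ terms is at least $N^{-1/s}\hat r(y)$, so $\|\sigma\|_\infty\ge N^{1/s-1}$. Minimality of $y$ gives $\|\nabla\hat r(y)\|\le1/c$. Now \eqref{slope} yields $N^{1/s-1}\le c_1/c$, contrary to the choice of $s$.

\emph{Step II. If \eqref{ueb} holds, then $c\ge\kappa(x^*)$.}

Let $S$ be a pattern, let $\sigma\in\R_+^S$, and choose $\phi_0\in S$ with $\sigma_{\phi_0}=\|\sigma\|_\infty$. Let $y$ be a point near $x^*$ at which $S$ is violated. For $0<t<\phi_0(y)$, define
\[
\tau_\phi=\begin{cases}
\phi_0(y)-t&\text{if }\phi=\phi_0,\\
0&\text{if }\phi(x^*)>0\text{ or $\phi$ is the partner of a member of }S,\\
\phi(y)^+&\text{otherwise.}
\end{cases}
\]
If $y$ is close enough to $x^*$, then $(y,\tau)\in U_\delta$. All terms of $r(y,\tau)$ vanish except the one containing $\phi_0$, which is at most $t$. Here we use that one of $G_i(x^*)$, $H_i(x^*)$ is nonpositive for every $i$.

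By \eqref{ueb}, there is $z_t\in\C(\tau)$ with $\|z_t-y\|\le ct$. For small $t$, the partners of members of $S$ are still positive at $z_t$, while their tolerances are zero. Hence $\phi(z_t)\le\tau_\phi$ for every $\phi\in S$, and
\[
t\|\sigma\|_\infty\le\sum_{\phi\in S}\sigma_\phi(\phi(y)-\phi(z_t))\le ct\Big\|\sum_{\phi\in S}\sigma_\phi\nabla\phi(y)\Big\|+o(t).
\]
Dividing by $t$, letting $t\downarrow0$ and then $y\to x^*$, we get $\|\sigma\|_\infty\le c\|A_S^T\sigma\|$. So $\kappa(x^*)\le c$.
\end{proof}

The exact penalty theorem of \cite{NK} now follows under a weaker hypothesis and with an explicit threshold.

\begin{Corollary}
An MPVC-weakly quasinormal local minimizer $x^*$ of \eqref{mpvc} is a local minimizer of $f+\varrho\,r(\cdot,0)$ for every $\varrho>\kappa(x^*)\|\nabla f(x^*)\|$.
\end{Corollary}

\begin{proof}
Choose $c>\kappa(x^*)$ and $L>\|\nabla f(x^*)\|$ with $cL\le\varrho$. For $x$ near $x^*$ and a nearest point $z\in\C$, we have $f(x^*)\le f(z)\le f(x)+L\|x-z\|\le f(x)+cL\,r(x,0)$.
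\end{proof}

Under the hypothesis of \cite{KN}, the restoration maps fit together, and the only remaining choice concerns the biactive indices.

\begin{Theorem}\label{glue}
\textbf{Lipschitz feasibility restoration:} Let $x^*$ be MPVC-generalized quasinormal and $\eps\in(0,1]$. There are $\delta,L>0$ and maps $P_J:U_\delta\to\R^n$, $J\subset I_{00}$, with the following properties.
\begin{enumerate}
\item[\rm(i)] Each $P_J$ is a continuous selection of the smooth maps $R_B$, $B\subset\F_J$, and
\[
\|P_J(x,\tau)-P_J(x',\tau')\|\le(1+\eps)\|x-x'\|+L\|\tau-\tau'\|.
\]
\item[\rm(ii)] For every $(x,\tau)\in U_\delta$, there is $J$ such that $P_J(x,\tau)\in\C(\tau)$ and
\[
\|x-P_J(x,\tau)\|\le(1+\eps)\dist_{\C(\tau)}(x).
\]
\end{enumerate}
If $I_{00}=\emptyset$, then $P_\emptyset(\cdot,\tau)$ is a piecewise smooth local retraction onto $\C(\tau)$.
\end{Theorem}

\begin{proof}
Put $k=|I_{00}|$ and $a=(1+\eps)^{1/(k+1)}$. By Theorem \ref{linear}, Lemma \ref{retract} applies to each $\F_J$, with $a$ in place of $1+\eps$. It gives maps $P_J$ on a common set $U_{3\delta}$, where we may assume $3\delta\le\delta_0$. These maps satisfy (i).

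Fix $(x,\tau)\in U_\delta$ and put $d=\dist_{\C(\tau)}(x)\le\delta$. Call a pair $(J,z)$ \emph{admissible} if $z$ satisfies \eqref{branch} for $J$ and $\|z-x\|\le a^{k-|J|}d$. By Lemma \ref{reduce}(i), a nearest point of $\C(\tau)$ gives an admissible pair. Choose an admissible pair with $|J|$ minimal, and put
\[
x_t=(1-t)z+tx,\qquad y(t)=P_J(x_t,\tau)\qquad(0\le t\le1).
\]
Then $y$ is a continuous path in $D_{\F_J}(\tau)$ from $z$ to $P_J(x,\tau)$. By Lemma \ref{retract}(i),
\begin{equation}\label{path}
\|y(t)-x\|\le a\|x_t-z\|+\|x_t-x\|\le a\|z-x\|\le a^{k-|J|+1}d .
\end{equation}
Suppose that $H_i(y(1))+\tau_{-H_i}<0$ for some $i\in J$. By the intermediate value theorem, there is $t$ with
\[
\min_{i\in J}\big(H_i(y(t))+\tau_{-H_i}\big)=0.
\]
If $j$ attains this minimum, then $H_j(y(t))=-\tau_{-H_j}\le\tau_{H_j}$. Together with \eqref{path}, this shows that $(J\setminus\{j\},y(t))$ is admissible, contrary to minimality.

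Hence $y(1)$ satisfies \eqref{branch}. By \eqref{path}, $\|y(1)-x\|\le(1+\eps)d\le2\delta$. So $y(1)\in\C(\tau)$ by Lemma \ref{reduce}(i), which proves (ii). The last assertion is the case $k=0$.
\end{proof}

\begin{Remark}
The number $2^{|I_{00}|}$ cannot be reduced, even for linear data. Take $G_i=x_i$ and $H_i=y_i$ on $\R^{2q}$, with $x^*=0$ and $\tau=0$. For small $t>0$, let $w^J$ have $(x_i,y_i)=t(1,1+\sqrt\eps)$ for $i\in J$ and $(x_i,y_i)=t(1+\sqrt\eps,1)$ otherwise.

The convex branch $J$ is at distance $t\sqrt q$ from $w^J$, and every other branch is at distance at least $t(q+2\sqrt\eps)^{1/2}$. For small $\eps$, a point as in (ii) therefore lies within $O(t\sqrt\eps)$ of the projection of $w^J$. These $2^q$ projections are at least $t$ apart, while the points $w^J$ are within $O(t\sqrt\eps)$ of one another. So a $2$-Lipschitz map can serve at most one $w^J$.
\end{Remark}

\section{Concluding Remarks}

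The error bound of Khare and Nath holds under MPVC-weak quasinormality, uniformly in the tolerances and with any constant larger than $\kappa(x^*)$. Neither this hypothesis nor this constant can be improved for the uniform bound. Moreover, every local error bound for an MPVC is realized, up to a factor $1+o(1)$, by finitely many smooth maps.

The optimality statements concern the uniform bound, and \eqref{eb} alone can hold when $\kappa(x^*)=\infty$. An example is the system $x\le0$, $-x\le0$, $x^2\le0$ in $\R$, which is directionally quasinormal at $0$. Thus directional quasinormality and MPVC-weak quasinormality are incomparable, and Theorem \ref{restore} applies under either. We do not know whether $2^{|I_{00}|}$ almost nonexpansive maps, as in Theorem \ref{glue}, still suffice under MPVC-weak quasinormality.

\end{document}
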